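\documentclass[a4paper,11pt]{article}
\usepackage{latexsym,amsfonts,amsmath}
\def\RR{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\UU{\mathbb{U}}
\def\EE{\mathbf{E}}
\def\PP{\mathbf{P}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\scc}{sc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newenvironment{proof}{\noindent{\bf Proof:} }{\hfill$\Box$\bigskip}
\numberwithin{equation}{section}

\begin{document}

\title{Second-Order Accuracy of Sample-and-Hold Control for Constrained Discounted Piecewise Deterministic Markov Processes with Smooth Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the constrained discounted control of piecewise deterministic Markov processes whose flow, jump rate and transition measure are all controlled. If the action may be changed only at the jumps and at the ticks of a clock of mean spacing $h$, periodic or Poisson for instance, the problem becomes a linear program for an embedded chain. We determine what this restriction costs. Suppose that the data are bounded and $C^{1,1}$ in the state, that all velocities cross the boundary transversally outwards, that jumps land away from it, and that the discount rate exceeds an explicit threshold. Suppose also that the transition measures are smooth in total variation or, when there is no boundary, are given by smooth random maps. Then every strategy is matched in all its costs, within $O(h^2)$, by a stationary randomized sample-and-hold strategy. Under Slater's condition the linear program gives the constrained value within $O(h^2)$. The order is sharp. The action set is an arbitrary fixed Borel space, and no convexity, commutativity or regularity of optimal controls is assumed. As a by-product, piecewise constant controls are second-order accurate in value for every deterministic Mayer problem with free endpoint and bounded $C^{1,1}$ data. The proof rests on an exact solution of the balance equation of a linear program, given in the Appendix.
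\end{abstract}

\noindent{\small {\bf Keywords:} Piecewise Deterministic Markov Processes, Constraints, Linear Programming, Sampled-Data Control, Rate of Convergence

\noindent{\bf AMS subject classification:} Primary 93E20; Secondary 90C40, 49M25, 93C57}

\section{Introduction}

A piecewise deterministic Markov process (PDMP) follows an ordinary differential equation between jumps \cite{davis93}. A jump is triggered either at random, at a state-dependent rate, or by the arrival of the trajectory at the boundary of the state space. A transition measure then supplies the new position. In the general control model of Vermes \cite{vermes} and Davis \cite{davis93}, the controller acts on all three characteristics and may vary the action in any measurable way between jumps.

Costa and Dufour \cite{CD} turned the constrained discounted problem into a linear program (LP) for the post-jump chain, in a narrower model: the flow is not controlled, and decisions are taken at jump times only. Their capacity expansion example shows how a controlled flow can nevertheless be fitted in. The construction rate is stored in the state, and is reset when the process jumps. In the original problem \cite{DDSV} that rate can be changed at any moment. The objective of this work is to find the price of this device. We add a renewal clock of mean spacing $h$, allow a decision at each tick and at each jump, and compare the resulting LP with the unrestricted problem.

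One expects a loss of order $h$. A held action is out of date for a time of order $h$, and good controls may switch or chatter much faster than that. We prove that the loss is of order $h^2$ (Theorem \ref{main}), under the following hypotheses. The data are bounded and $C^{1,1}$ in the state. All velocities cross the boundary transversally outwards, and jumps land away from it. The transition measures are smooth in total variation or, in the absence of a boundary, come from smooth random maps. The discount rate exceeds an explicit threshold, and the spacing of the clock has an exponential moment. Then every strategy is matched within $Ch^2$, in all its costs at once, by a stationary randomized sample-and-hold strategy. The constant depends neither on the action set nor on the number of constraints. Under Slater's condition the same order holds for the constrained value. Examples show that the exponent $2$ cannot be improved, and that it can drop to $1$ if the cost is merely Lipschitz or if transversality fails.

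Linear programs for PDMPs are also studied in \cite{CDP}, for an uncontrolled flow, and in \cite{GS}, without a boundary. The error due to holding the control has been examined mostly for deterministic systems. For general action sets, Capuzzo-Dolcetta and Ishii \cite{CI} obtained order $1/2$ for Lipschitz data and order $1$ for semiconcave data, within their analysis of the Euler scheme. For finitely many actions, sum-up rounding \cite{SBD} gives order $1$. Order $2$ is known under regularity or coercivity assumptions on the optimal control \cite{FF,DHV}. The closest result is due to Veliov \cite{V97}; see also \cite{V10}. He obtained order $2$ with no regularity of the optimal control, for systems that are affine in a control ranging over a convex set, under a commutativity condition on the controlled vector fields. We know of no earlier second-order bound for arbitrary action sets, even for a periodic clock and no jumps (Corollary \ref{mayer}). Lower orders for controlled diffusions are in \cite{krylov,JPR}. For jump processes whose action stays frozen after a jump, the loss is in general of first order \cite{zhong}. The rule of \cite{CD}, that each jump is followed by a decision, is therefore essential here.

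Our method is to replay a given control in a random order. At each tick we draw a time label $\theta$ and hold the action that the given control uses at time $\theta$. The labels are drawn so that every label receives exactly its original discounted weight, and so that the tracking error has a fixed centred law of width $O(h)$, {\it independent of the label}. The curve being tracked includes the costate, and this makes all first-order terms in the loss cancel. To construct the labels we write down an explicit solution of the balance equation of an LP, and disintegrate it as in \cite{CD}. Keeping an error at a fixed law by biasing the steps is an idea from discrepancy theory \cite{ALS,LSS}. Spreading a trajectory by convolution is a primal counterpart of the mollification used by Krylov \cite{krylov}.

Section \ref{form} states the problem and the assumptions, and section \ref{ops} introduces the operators and the LP. Section \ref{aux} treats the motion between two jumps. The main theorem is in section \ref{secmain}, and section \ref{ex} contains the deterministic case and the lower bounds. The construction of the labels, which concerns arbitrary Lipschitz curves, is in the Appendix.

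\section{Notation and Problem Formulation}\label{form}

\subsection{Notation}

For a function $u$ on $\RR^m$ we write $\|u\|$ for its supremum norm and $\Lip u$ for its Lipschitz constant. For real $u$, $\scc u$ is the least $c\ge0$ such that $u-c|\cdot|^2$ is concave. We call $u$ {\it $M$-smooth} if $\|u\|$, $\|Du\|$ and $\Lip Du$ are at most $M$. We call it {\it $M$-regular} if $\|u\|$, $\Lip u$ and $\scc u$ are at most $M$. A regular function has at each $x$ a supergradient $q$, with $|q|\le\Lip u$ and
\begin{equation}\label{super}
u(x')\le u(x)+\langle q,x'-x\rangle+(\scc u)|x'-x|^2\qquad\text{for all }x'.
\end{equation}
The supergradient of least norm depends measurably on $x$ and on any Borel parameter. The identity
\begin{equation}\label{prod}
w'u'-wu=w(u'-u)+(w'-w)u+(w'-w)(u'-u)
\end{equation}
shows that the product of a nonnegative smooth function and a regular function is regular.

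The letter $C$, and the notation $O(\cdot)$, refer to constants that depend only on the dimension, on the constants in the hypotheses, and on the law of the variable $S$ below.

\subsection{Problem Formulation}

The action set $\UU$ is a Borel space, and the state space is $E=\{x\in\RR^m:\rho(x)<0\}$. The choice $\rho\equiv-1$ gives a model without boundary. The data are a vector field $F$, a jump rate $\lambda$, transition measures $Q$ and $Q_\partial$ for spontaneous and boundary jumps, running costs $f_i$ and boundary costs $r_i$, $i=0,\dots,n$. All are defined and Borel on $\RR^m\times\UU$. The initial law is $\nu_0$ and the discount rate is $\alpha>0$.

\begin{assumption}\label{A1}
The functions $\rho$, $F(\cdot,a)$, $\lambda(\cdot,a)$, $f_i(\cdot,a)$ and $r_i(\cdot,a)$ are $M$-smooth for all $a$ and $i$. Moreover $|D_xF|\le L$ and $0\le\underline\lambda\le\lambda\le\overline\lambda$.
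\end{assumption}

\begin{assumption}\label{A2}
For some $\delta\in(0,1)$,
\begin{equation}\label{trans}
\langle D\rho(x),F(x,a)\rangle\ge\delta\qquad\text{whenever }|\rho(x)|\le\delta,\ a\in\UU.
\end{equation}
The measures $\nu_0$, $Q(x,a;\cdot)$ and $Q_\partial(x,a;\cdot)$ are carried by $E_0=\{\rho\le-\delta\}$.
\end{assumption}

\begin{assumption}\label{A3}
One of the following holds.
\begin{enumerate}
\item[a)] $\alpha+\underline\lambda>2L$, and $QW(\cdot,a)$ and $Q_\partial W(\cdot,a)$ are $M\|W\|$-smooth for every bounded Borel function $W$ and every $a$.
\item[b)] $\rho\equiv-1$, and $Q(x,a;\cdot)$ is the law of $\Gamma(x,a,\omega)$, where $\Gamma$ is Borel and $\omega$ is a random parameter with a fixed law. Moreover $|D_x\Gamma|\le K$, $\Lip D_x\Gamma\le M$ and $\alpha>2L+\overline\lambda(K^2-1)^+$.
\end{enumerate}
\end{assumption}

Case a) includes finitely many post-jump locations with smooth probabilities, as in the finite model of \cite{CD}. Case b) includes additive jumps and deterministic jump maps.

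A {\it control} is a Borel map $a:\RR_+\to\UU$. Given $x\in E$, let $x_s$ solve $\dot x_s=F(x_s,a_s)$, $x_0=x$, on the whole of $\RR_+$. Put
\[
\sigma=\inf\{s:\rho(x_s)=0\},\qquad \Lambda_s=\int_0^s\lambda(x_t,a_t)\,dt.
\]
A {\it strategy} $U$ selects a control $a^k$ and a boundary action $b_k\in\UU$ at $T_0=0$ and at each jump time $T_k$. The selection is a jointly Borel function of the past and of auxiliary random variables. From the position $Z_k=X(T_k)$, the process $X$ follows the trajectory of $a^k$. The probability that $T_{k+1}-T_k>s$ is $e^{-\Lambda_s}I_{\{s<\sigma\}}$. The next position is drawn from $Q(x_s,a^k_s;\cdot)$ if the jump occurs at $s<\sigma$, and from $Q_\partial(x_\sigma,b_k;\cdot)$ if it occurs at $\sigma$. With $a(s)$ the action in force at time $s$, the costs are
\[
\mathcal D_i(U)=\EE\Big[\int_0^\infty e^{-\alpha s}f_i(X(s),a(s))\,ds+\sum_{k\ge1}e^{-\alpha T_k}r_i(X(T_k-),b_{k-1})I_{\{\rho(X(T_k-))=0\}}\Big].
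\]
We write $\mathcal D=(\mathcal D_0,\dots,\mathcal D_n)$. Given limits $d_1,\dots,d_n$, the constrained value is
\[
\mathcal J=\inf\{\mathcal D_0(U):\ \mathcal D_i(U)\le d_i,\ i=1,\dots,n\}.
\]

\begin{assumption}\label{A4}
$S$ is a positive random variable with $\EE S=1$ and $\EE e^{\vartheta S}<\infty$ for some $\vartheta>0$.
\end{assumption}

The {\it clock} is started at time $0$ and restarted at each jump. It ticks after independent intervals distributed as $hS$. It is periodic if $S\equiv1$, and Poisson if $S$ is exponential. Time $0$, the jumps and the ticks are called {\it epochs}.

\begin{definition}
A strategy is sampled if a pair $\widehat a=(a,b)\in\UU^2$ is chosen at each epoch and held until the next one. The choice may use the past and independent randomization, but not the future of the clock. It is stationary if $\widehat a$ is always drawn from one stochastic kernel $\varphi(x;\cdot)$, where $x$ is the current state.
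\end{definition}

Counting the clock among the auxiliary variables, a sampled strategy is a particular strategy. In the same way, a {\it sampled control} is a random control that is constant between the ticks of a clock started at $0$, and does not anticipate that clock.

Assumptions \ref{A1}--\ref{A4} are in force unless other hypotheses are stated.

\section{Main Operators}\label{ops}

From $E_0$ the boundary cannot be reached before time $t_0=\delta/M^2$. Hence, under every strategy,
\begin{equation}\label{gamma}
\EE\big[e^{-\alpha(T_{k+1}-T_k)}\,\big|\,\text{past up to }T_k\big]\le\gamma:=1-e^{-\overline\lambda t_0}(1-e^{-\alpha t_0})<1.
\end{equation}
So jumps do not accumulate, and $|\mathcal D_i(U)|\le C$.

Fix $c\in\RR^{n+1}$ with $\sum_i|c_i|=1$. The functions $f=\sum_ic_if_i$ and $r=\sum_ic_ir_i$ are $M$-smooth in $x$. For a bounded Borel function $W$ on $E_0$, set
\begin{align*}
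J_W(x,a,b)&=\int_0^\sigma e^{-\alpha s-\Lambda_s}(f+\lambda QW)(x_s,a_s)\,ds+e^{-\alpha\sigma-\Lambda_\sigma}(r+Q_\partial W)(x_\sigma,b),\\
\mathcal TW(x)&=\inf_{a,b}J_W(x,a,b),
\end{align*}
where $a$ ranges over controls. Boundary terms are zero when $\sigma=\infty$. By (\ref{gamma}), we have $\|\mathcal TW-\mathcal TW'\|\le\gamma\|W-W'\|$ on $E_0$. Conditioning at each $T_k$ and summing gives, for every strategy,
\begin{equation}\label{tele}
\langle c,\mathcal D(U)\rangle-\nu_0(W)=\sum_{k\ge0}\EE\Big[e^{-\alpha T_k}\big(J_W(Z_k,a^k,b_k)-W(Z_k)\big)\Big].
\end{equation}

Next suppose that $\widehat a$ is held from an epoch at which the state is $x\in E$, and let $\tau$ be the time to the next epoch. Put $G_h(x,\widehat a;B)=\EE[e^{-\alpha\tau}I_B(X(\tau))]$. Let $\mathcal C_i(x,\widehat a)$ be the expected discounted $i$th cost incurred up to and including $\tau$. For a measure $\mu$ on $E\times\UU^2$, denote by $\widetilde\mu$ its marginal on $E$.

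\begin{definition}
Problem $\mathbf P_h$ is to minimize $\int\mathcal C_0\,d\mu$ over the finite positive measures $\mu$ on $E\times\UU^2$ that satisfy
\begin{equation}\label{bal}
\widetilde\mu=\nu_0+\int G_h(x,\widehat a;\cdot)\,d\mu(x,\widehat a)
\end{equation}
and $\int\mathcal C_i\,d\mu\le d_i$ for $i=1,\dots,n$.
\end{definition}

The next result follows the argument of \cite[section 5]{CD}.

\begin{proposition}\label{LP}
Let $\mathcal V_h$ be the convex set of vectors $(\int\mathcal C_i\,d\mu)_{0\le i\le n}$, where $\mu$ is a finite positive solution of (\ref{bal}). Then $\mathcal V_h$ is the set of cost vectors of sampled strategies, and also that of stationary sampled strategies.
\end{proposition}

\begin{proof}
Given a sampled strategy, let $\mu$ be the expected discounted number of epochs at which each state and action occur. Its mass is at most $(1-\gamma)^{-1}(1-\EE e^{-\alpha hS})^{-1}$. Conditioning at each epoch shows that it satisfies (\ref{bal}) and that $\int\mathcal C_i\,d\mu$ is the $i$th cost.

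Conversely, disintegrate a finite solution as $\mu=\widetilde\mu\otimes\varphi$, and let $G_\varphi$ be the average of $G_h$ under $\varphi$. Iterating (\ref{bal}) gives $\widetilde\mu=\sum_{j<k}\nu_0G_\varphi^j+\widetilde\mu G_\varphi^k$. Epochs do not accumulate, so $G_\varphi^k(x;E)\to0$ for every $x$. The last term therefore vanishes in the limit, by dominated convergence. Thus $\mu$ is the measure generated by the stationary strategy $\varphi$.
\end{proof}

\section{Auxiliary Results}\label{aux}

We begin with a deterministic exit problem. In the next two statements we assume only Assumption \ref{A4} and the following:
\begin{itemize}
\item $\rho$ and $F(\cdot,a)$ are $M$-smooth, $|D_xF|\le L$, and (\ref{trans}) holds;
\item $\beta>2L$, the function $\ell$ is Borel, and $\ell(\cdot,a)$ and $g$ are $M$-regular.
\end{itemize}
For $x\in E$ and a control $a$, put
\[
J(x,a)=\int_0^\sigma e^{-\beta s}\ell(x_s,a_s)\,ds+e^{-\beta\sigma}g(x_\sigma).
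\]

\begin{lemma}\label{geom}
Along every trajectory, $\rho(x_s)<0$ if and only if $s<\sigma$, and
\begin{equation}\label{collar}
|\rho(x_s)|\ge\delta\min\{1,|s-\sigma|\}.
\end{equation}
Moreover $J(\cdot,a)$ is Lipschitz on $E$, with a constant independent of $a$.
\end{lemma}

\begin{proof}
By (\ref{trans}), $\rho(x_s)$ increases at rate at least $\delta$ while it lies in $[-\delta,\delta]$. This gives the first two claims.

Now apply one control from $x$ and from $x'$, with exit times $\sigma\le\sigma'$. Since $|x_s-x_s'|\le e^{Ls}|x-x'|$, the costs before $\sigma$ differ by at most $C|x-x'|$. If $\sigma<\infty$, then (\ref{collar}) for $x'$ at time $\sigma$ gives $\min\{1,\sigma'-\sigma\}\le Ce^{L\sigma}|x-x'|$. The remaining costs differ by at most $Ce^{-\beta\sigma}(\min\{1,\sigma'-\sigma\}+|x_\sigma-x'_\sigma|)$, which is at most $C|x-x'|$.
\end{proof}

The following estimate is the core of the paper. The control $a^*$ need not be optimal.

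\begin{proposition}\label{core}
There are $h_0>0$ and $C$ such that, for all $h\le h_0$, all $x_0\in E$ and every control $a^*$, some sampled control $a$ satisfies
\[
\EE J(x_0,a)\le J(x_0,a^*)+Ch^2.
\]
\end{proposition}

\begin{proof}
Let $y$ be the trajectory of $a^*$ from $x_0$, and let $t_*$ be its exit time.

\medskip\noindent{\it Step 1: removal of the exit cost.} If $t_*=\infty$, put $\psi\equiv M$. Otherwise let $z=y_{t_*}$, and let $q_*$ be a supergradient of $g$ at $z$. By (\ref{trans}), the function
\[
\eta\mapsto\inf_{a\in\UU}\big\{\ell(z,a)+\langle q_*+\eta D\rho(z),F(z,a)\rangle\big\}-\beta g(z)
\]
is continuous and increases with slope at least $\delta$. So it vanishes at some $\eta$ with $|\eta|\le C$. Put $p_*=q_*+\eta D\rho(z)$. When $\rho(x)=0$ we have $|\langle D\rho(z),x-z\rangle|\le M|x-z|^2$, and hence
\[
g(x)\le g(z)+\langle p_*,x-z\rangle+C|x-z|^2.
\]
As $g$ is also bounded, for a large constant $C_1$ the function
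\[
\psi(x)=g(z)+\frac{\langle p_*,x-z\rangle+C_1|x-z|^2}{1+|x-z|^2}
\]
dominates $g$ on $\{\rho=0\}$. Its derivatives of order up to three are bounded by $C$, and $\psi(z)=g(z)$, $D\psi(z)=p_*$.

In both cases set $\kappa=\ell+\langle D\psi,F\rangle-\beta\psi$, which is $C$-regular in $x$. Differentiating $e^{-\beta s}\psi(x_s)$ shows that, for every control,
\begin{equation}\label{red}
J(x_0,a)\le\psi(x_0)+\int_0^\sigma e^{-\beta s}\kappa(x_s,a_s)\,ds,
\end{equation}
with equality for $a^*$. If $t_*<\infty$, then $\inf_a\kappa(z,a)=0$. In that case choose $a_\circ\in\UU$ with $\kappa(z,a_\circ)\le h$, and redefine $a^*_t=a_\circ$ for $t\ge t_*$, changing $y$ accordingly. This does not alter $J(x_0,a^*)$.

\medskip\noindent{\it Step 2: the sampled control.} For $t<t_*$ let $q_t$ be the supergradient of least norm of $\kappa(\cdot,a^*_t)$ at $y_t$. For $t\ge t_*$ let $q_t=0$. Put $B_t=D_xF(y_t,a^*_t)$. Since $\beta>L$, the costate equation
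\begin{equation}\label{costate}
\dot p_t=\beta p_t-B_t^{\top}p_t-q_t
\end{equation}
has a solution on $\RR_+$ with $|p_t|\le C$. The curve $Y_t=(t,y_t,p_t)$ in $\RR^{1+2m}$ has the bounded Borel velocity
\[
v_t=\big(1,\ F(y_t,a_t^*),\ \beta p_t-B_t^{\top}p_t-q_t\big).
\]
Apply Theorem \ref{retime} to this curve. It provides labels $\theta_s\in\RR_+$, constant between ticks, and a process $\Xi$ with $\dot\Xi_s=v_{\theta_s}$. It also provides a centred density $\pi_h$ with second moment $O(h^2)$, which is the law of $\xi=\Xi_0-Y_0$. The error $e_s=\Xi_s-Y_{\theta_s}$ satisfies
\begin{equation}\label{indep}
\EE\int_0^\infty e^{-\beta s}\Phi(\theta_s,e_s)\,ds=\int_0^\infty e^{-\beta t}\int\Phi(t,u)\pi_h(u)\,du\,dt
\end{equation}
whenever $\Phi$ is nonnegative or integrable. Superscripts $0,y,p$ will denote the three components of these vectors.

Define $a_s=a^*_{\theta_s}$, and let $x_s$ and $\sigma$ be its trajectory from $x_0$ and its exit time. Put $w_s=x_s-\Xi^y_s$. Then
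\[
x_s-y_{\theta_s}=w_s+e^y_s,\qquad \dot w_s=F(x_s,a_s)-F(y_{\theta_s},a_s),\qquad w_0=-\xi^y.
\]
Let $D_s$ solve $\dot D_s=L(D_s+|e_s|)$ with $D_0=|\xi|+h$, and put $R_s=D_s+|e_s|$. The function $D$ is continuous and nondecreasing. By Gronwall's lemma $|w_s|\le D_s$, so $|x_s-y_{\theta_s}|\le R_s$. Moreover
\[
e^{-\beta s/2}D_s=D_0e^{-(\beta/2-L)s}+L\int_0^se^{-(\beta/2-L)(s-t)}e^{-\beta t/2}|e_t|\,dt.
\]
Since $\beta>2L$, Young's convolution inequality and (\ref{indep}) yield
\begin{equation}\label{R2}
\EE\int_0^\infty e^{-\beta s}R_s^2\,ds\le Ch^2.
\end{equation}

\medskip\noindent{\it Step 3: the first-order terms cancel.} Write $\theta$ for $\theta_s$. We have $|\dot w_s|\le LR_s$ and $\dot w_s=B_\theta(w_s+e_s^y)+O(R_s^2)$. Also $\Xi^p_s=p_\theta+e_s^p$, and $\dot\Xi^p_s$ is the right-hand side of (\ref{costate}) at time $\theta$. Therefore
\[
\frac{d}{ds}\Big(e^{-\beta s}\langle\Xi^p_s,w_s\rangle\Big)=e^{-\beta s}\Big(-\langle q_\theta,w_s\rangle+\langle B_\theta^{\top}p_\theta,e^y_s\rangle+O(R_s^2)\Big).
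\]
Integrate over $\RR_+$ and take expectations. There is no term at infinity, because $\Xi^p$ and $w$ grow at most linearly. The second term on the right contributes zero, by (\ref{indep}) and because $\pi_h$ is centred. Using (\ref{R2}),
\[
\EE\int_0^\infty e^{-\beta s}\langle q_\theta,w_s\rangle\,ds=-\EE\langle p_0+\xi^p,\xi^y\rangle+O(h^2)=O(h^2).
\]
By (\ref{super}),
\[
I_{\{\theta<t_*\}}\kappa(x_s,a_s)\le I_{\{\theta<t_*\}}\kappa(y_\theta,a^*_\theta)+\langle q_\theta,w_s\rangle+\langle q_\theta,e^y_s\rangle+CR_s^2.
\]
The first and third terms on the right are integrated exactly by (\ref{indep}), and the third gives zero. We obtain
\begin{equation}\label{step3}
\EE\int_0^\infty e^{-\beta s}I_{\{\theta_s<t_*\}}\kappa(x_s,a_s)\,ds\le\int_0^{t_*}e^{-\beta t}\kappa(y_t,a^*_t)\,dt+Ch^2.
\end{equation}

\medskip\noindent{\it Step 4: the exit time.} In view of (\ref{red}) and (\ref{step3}), it remains to prove
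\begin{equation}\label{step4}
\EE\int_0^\infty e^{-\beta s}\chi_s\,ds\le Ch^2,\qquad\text{where }\chi_s=\big(I_{\{s<\sigma\}}-I_{\{\theta_s<t_*\}}\big)\kappa(x_s,a_s).
\end{equation}
Put $c_0=\delta/M$. Where $R_s\ge c_0$ we have $\chi_s\le CR_s^2$, and (\ref{R2}) applies.

Let $A$ be the set of times at which $R_s<c_0$ and the two indicators differ. For $s\in A$, exactly one of $\rho(x_s)$ and $\rho(y_\theta)$ is negative, by Lemma \ref{geom}. Thus $|\rho(y_\theta)|\le MR_s<\delta$. By (\ref{collar}), this forces $t_*<\infty$ and
\begin{equation}\label{near}
|\theta_s-t_*|\le R_s/c_0,\qquad |x_s-z|\le CR_s.
\end{equation}
If $\theta_s<t_*$, then $\chi_s=-\kappa(x_s,a_s)\le CR_s$, because $\kappa(z,\cdot)\ge0$. If $\theta_s\ge t_*$, then $\chi_s=\kappa(x_s,a_\circ)\le h+CR_s$. Since $R_s\ge h$, we have $\chi_s\le CR_s$ on all of $A$.

On $A\cap\{|e_s|\ge D_s\}$ we have $R_s\le2|e_s|$. By (\ref{near}) and (\ref{indep}), this set contributes at most
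\[
C\int\!\!\int_0^\infty|u|\,I_{\{|t-t_*|\le2|u|/c_0\}}\,dt\,\pi_h(u)\,du\le Ch^2.
\]
On $A'=A\cap\{|e_s|<D_s\}$ we have $R_s\le2D_s$ and $D_s<c_0$. As $\xi^0+s=\Xi^0_s=\theta_s+e_s^0$, it follows from (\ref{near}) that $|\xi^0+s-t_*|\le CD_s$ on $A'$. Suppose $A'$ is nonempty, and let $s_1<\infty$ be its supremum. Since $D$ is nondecreasing, $A'$ lies in an interval of length at most $CD_{s_1}\le Cc_0$. Hence
\[
\int_{A'}e^{-\beta s}\chi_s\,ds\le Ce^{-\beta s_1}D_{s_1}^2\le C\beta\int_{s_1}^\infty e^{-\beta s}D_s^2\,ds.
\]
The last integral is at most $\int_0^\infty e^{-\beta s}R_s^2\,ds$. So (\ref{R2}) completes the proof of (\ref{step4}).
\end{proof}

We return to the PDMP. Call $W$ {\it $M'$-admissible} if $(f+\lambda QW)(\cdot,a)$ and $(r+Q_\partial W)(\cdot,b)$ are $M'$-regular for all $a,b\in\UU$. The second condition is dropped when $\rho\equiv-1$.

\begin{lemma}\label{onejump}
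Let $W$ be $M'$-admissible. Then $J_W(\cdot,a,b)$ is Lipschitz, uniformly in $a$ and $b$. For $h\le h_0$, $x\in E$, $b\in\UU$ and every control $a^*$, some sampled control $a$ satisfies
\[
\EE J_W(x,a,b)\le J_W(x,a^*,b)+Ch^2.
\]
Here the constants may also depend on $M'$.
\end{lemma}

\begin{proof}
Put $\beta=\alpha+\underline\lambda$. By Assumption \ref{A3} there is $\eta>0$ with $\beta>2(L+\eta M)$. Add to the state a coordinate $u$ with $u_0=0$ and $\dot u=\eta(\lambda(x,a)-\underline\lambda)$. The enlarged vector field has Lipschitz constant at most $L+\eta M$, and it satisfies (\ref{trans}) for the function $(x,u)\mapsto\rho(x)$. Let $j\ge0$ be a $C$-smooth function on $\RR$ with $j(u)=e^{-u/\eta}$ for $u\ge0$. Then $J_W(x,a,b)=J((x,0),a)$ for the regular data
\[
\ell(x,u,a)=j(u)(f+\lambda QW)(x,a),\qquad g(x,u)=j(u)(r+Q_\partial W)(x,b),
\]
where we take $g=0$ if $\rho\equiv-1$. Apply Lemma \ref{geom} and Proposition \ref{core}.
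\end{proof}

\begin{lemma}\label{bellman}
The operator $\mathcal T$ has a bounded fixed point $V$ on $E_0$ which is $C$-Lipschitz and $C$-admissible, with $C$ independent of the vector $c$.
\end{lemma}

\begin{proof}
In case a) of Assumption \ref{A3}, every bounded Borel $W$ is $C(1+\|W\|)$-admissible. By Lemma \ref{onejump}, $\mathcal TW$ is then Lipschitz. So $\mathcal T$ is a contraction of the space of bounded continuous functions, and its fixed point has the stated properties.

In case b), let $W$ be regular and fix a control $a$. As functions of the initial point $x$, put
\[
w_s=e^{-\alpha s-\Lambda_s}\lambda(x_s,a_s),\qquad \Gamma_s=\Gamma(x_s,a_s,\omega).
\]
Gronwall's lemma gives
\begin{align*}
\Lip\Gamma_s&\le Ke^{Ls},&\Lip D\Gamma_s&\le C(1+s)e^{2Ls},\\
\Lip w_s&\le C(1+s)e^{(L-\alpha)s},&\Lip Dw_s&\le C(1+s)^2e^{(2L-\alpha)s}.
\end{align*}
The last two bounds also hold with $f$ in place of the factor $\lambda$. As $\alpha>2L$, it follows that $J_W$ is a $C$-smooth function plus the mean over $\omega$ of $\int_0^\infty w_sW(\Gamma_s)\,ds$. For $k=1,2$, integration by parts gives
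\[
K^k\int_0^\infty w_se^{kLs}ds=K^k\Big(1-(\alpha-kL)\int_0^\infty e^{-(\alpha-kL)s-\Lambda_s}ds\Big)\le\gamma_k:=\frac{K^k\overline\lambda}{\alpha-kL+\overline\lambda},
\]
and $\gamma_k<1$ by the condition on $\alpha$.

Expand the increments of $w_sW(\Gamma_s)$ from $x$ to $x\pm x'$ by (\ref{prod}), and use (\ref{super}) for $W$ at $\Gamma_s(x)$. In the sum of the two increments the linear terms cancel. That sum is thus at most
\[
2|x'|^2\Big(w_s(x)K^2e^{2Ls}\scc W+C(1+s)^2e^{(2L-\alpha)s}(\|W\|+\Lip W)\Big).
\]
A single increment is at most $|x'|\big(w_s(x)Ke^{Ls}\Lip W+\|W\|\Lip w_s\big)$ in absolute value. Integrate these bounds. An infimum preserves bounds on $\Lip$ and $\scc$, so
\begin{align*}
\|\mathcal TW\|&\le\gamma\|W\|+C,\\
\Lip\mathcal TW&\le\gamma_1\Lip W+C(1+\|W\|),\\
\scc\mathcal TW&\le\gamma_2\scc W+C(1+\|W\|+\Lip W).
\end{align*}
The iterates $\mathcal T^k0$ are therefore all $C$-regular, and so is their uniform limit $V$. Finally $QV(\cdot,a)$ is $C$-regular by the bounds on $\Gamma$, so $V$ is $C$-admissible.
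\end{proof}

\section{Second-Order Equivalence Between the Constrained Problem and the Linear Program}\label{secmain}

\begin{theorem}\label{main}
Suppose that Assumptions \ref{A1}--\ref{A4} hold. There are constants $C_*$ and $C$, independent of $\UU$, $n$ and $\nu_0$, such that the following holds for every $h\in(0,1]$.
\begin{enumerate}
\item[a)] For every strategy $U$ there is a stationary sampled strategy $U^\varphi$ with
\[
\max_{0\le i\le n}|\mathcal D_i(U^\varphi)-\mathcal D_i(U)|\le C_*h^2.
\]
\item[b)] Suppose that some strategy $\overline U$ satisfies $\mathcal D_i(\overline U)\le d_i-\varsigma$ for $i=1,\dots,n$, where $\varsigma>0$. If $C_*h^2\le\varsigma$, then Problem $\mathbf P_h$ is feasible and
\[
0\le\inf\mathbf P_h-\mathcal J\le C(1+\varsigma^{-1})h^2.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
a) The costs are bounded, so we may assume that $h\le h_0$. Fix $c$ with $\sum_i|c_i|=1$, and let $V$ be as in Lemma \ref{bellman}. With $W=V$, every term of the series (\ref{tele}) is nonnegative. Hence
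\begin{equation}\label{low}
\langle c,\mathcal D(U)\rangle\ge\nu_0(V).
\end{equation}

Partition $E_0$ into countably many nonempty Borel sets $E_j$ of diameter at most $h^2$, and pick $x^j\in E_j$. Choose a control and a boundary action $b^j$ that attain $V(x^j)=\mathcal TV(x^j)$ within $h^2$. Lemma \ref{onejump} turns this control into a sampled control $\widehat a^{\,j}$. The Lipschitz bounds on $J_V$ and $V$ give
\[
\EE J_V(x,\widehat a^{\,j},b^j)\le V(x)+Ch^2\qquad\text{for all }x\in E_j.
\]
Let $U'$ be the strategy which, whenever $Z_k\in E_j$, uses $b^j$ and a fresh copy of $\widehat a^{\,j}$ driven by the restarted clock. It is a sampled strategy. By (\ref{tele}), (\ref{gamma}) and (\ref{low}),
\[
\langle c,\mathcal D(U')\rangle\le\nu_0(V)+\frac{Ch^2}{1-\gamma}\le\langle c,\mathcal D(U)\rangle+C_2h^2,
\]
where $C_2$ does not depend on $c$. By Proposition \ref{LP}, $\mathcal D(U')\in\mathcal V_h$.

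Since $\mathcal V_h$ is convex and $c$ is arbitrary, the separation theorem shows that the distance from $\mathcal D(U)$ to $\mathcal V_h$, in the maximum norm, is at most $C_2h^2$. Proposition \ref{LP} now gives a) with $C_*=C_2+1$.

b) The lower bound holds because every feasible measure comes from a feasible strategy. Let $U$ be feasible, and put $\eta=C_*h^2/\varsigma\le1$. At time $0$ choose $\overline U$ with probability $\eta$, and $U$ otherwise. This strategy has constraint costs at most $d_i-C_*h^2$, and objective at most $\mathcal D_0(U)+C\eta$. Apply a) to it. We obtain a feasible point of $\mathbf P_h$ whose value is at most $\mathcal D_0(U)+C\eta+C_*h^2$. Take the infimum over $U$.
\end{proof}

\begin{remark}\rm
The theorem concerns expected costs. Trajectories are in general tracked only to first order. We do not claim that the thresholds on $\alpha$ in Assumption \ref{A3} are the best possible.
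\end{remark}

\section{Examples}\label{ex}

\subsection{Deterministic systems}

On a finite horizon no condition on a discount rate is needed, and neither is randomization.

\begin{corollary}\label{mayer}
Let $\UU$ be a Borel space, let $F(t,x,a)$ be Borel and $M$-smooth in $(t,x)\in\RR^{1+m}$, and let $g$ be $M$-regular. Consider $\dot x_t=F(t,x_t,a_t)$ on $[0,T]$, with $x_0$ given. Let $\mathcal R$ be the set of endpoints $x_T$ of all controls. Let $\mathcal R_h$ be the set of endpoints of the controls that are constant on each interval $[kh,(k+1)h)$. Then
\[
0\le\inf_{\mathcal R_h}g-\inf_{\mathcal R}g\le Ch^2,
\]
and the convex hulls of $\mathcal R$ and $\mathcal R_h$ are within Hausdorff distance $Ch^2$. The constant depends only on $m$, $M$ and $T$.
\end{corollary}

\begin{proof}
We may assume that $h$ is small. Apply Proposition \ref{core} to the state $(t,x)$, with $S\equiv1$, $\rho=\tanh(t-T)$, $\delta=1/2$, $\beta=2M+1$, $\ell=0$ and exit cost $e^{\beta T}g$. Then $J=g(x_T)$. Some realization of the sampled control does at least as well as its mean, which proves the first claim. For a unit vector $c$, the function $\langle c,x-x_0\rangle$ agrees with a $C$-regular function on the ball of radius $MT$ about $x_0$. So the support functions of $\mathcal R$ and $\mathcal R_h$ differ by at most $Ch^2$.
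\end{proof}

Taking instead $\rho\equiv-1$ in Proposition \ref{core} gives the same order for the infinite-horizon discounted problem, when $F$ is smooth, the running cost is regular and the discount rate exceeds $2L$.

\subsection{Sharpness of the order}

Take $E=\RR$, $\UU=\{-1,1\}$, $F(x,a)=a$, $\lambda=0$, $n=0$ and $X(0)=0$. Let $f_0(x)=\phi(|x|)$, where $\phi$ is continuous and nondecreasing with $\phi(0)=0$. Rapid switching shows that $\mathcal J=0$.

Now consider a sampled strategy, for any clock satisfying Assumption \ref{A4}. After each epoch the action is held for a time at least $h/2$ with probability $\PP(S\ge1/2)>0$. During that time $|x_s|\ge h/8$ on a set of measure at least $h/4$. The expected discounted number of epochs is $(1-\EE e^{-\alpha hS})^{-1}\ge1/(\alpha h)$. Hence
\[
\inf\mathbf P_h-\mathcal J\ge\frac{e^{-\alpha h/2}\,\PP(S\ge1/2)}{4\alpha}\,\phi(h/8).
\]
For $\phi(u)=u^2/(1+u^2)$ all our assumptions hold, so the exponent $2$ is sharp for every such clock. For $\phi(u)=\min\{u,1\}$ the loss is at least of order $h$, so Lipschitz costs do not suffice.

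\subsection{A capacity expansion problem without transversality}

Consider a stripped-down capacity expansion model, in which $x\in[0,1)$ is the work done on a project. Let $\rho(x)=\tanh(x-1)$, $\UU=\{0,1\}$, $F(x,a)=a$, $\lambda=0$, $n=0$ and $X(0)=0$. Completion costs $r_0=1/\alpha$ and resets $x$ to $0$. The running cost is smooth and equals $1-x$ on $[0,1]$. Only (\ref{trans}) fails, because construction can be halted next to the boundary.

By halting just short of completion we get $\mathcal J\le I:=\int_0^1e^{-\alpha s}(1-s)\,ds$. Take a periodic clock with $1/h$ an integer, and let $\sigma\ge1$ be the first completion time of a sampled strategy. Then $X(s)\le s$ for all $s$, and $X(s)\le1-h$ for $s\le\sigma-h$. If $\sigma\ge3$, the realized cost is at least $I+h\int_1^2e^{-\alpha s}ds$. If $\sigma<3$, it is at least $I+e^{-3\alpha}/\alpha$. So the loss is at least of order $h$, and (\ref{trans}) cannot be dropped from Theorem \ref{main}.

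\appendix
\section{Appendix}

We show here that any Lipschitz curve can be followed by holding its own velocities, in a random order, so that the error is independent of the velocity being held. The result uses nothing from the rest of the paper except Assumption \ref{A4}. Let $0=\tau_0<\tau_1<\cdots$ have independent increments distributed as $hS$.

\begin{theorem}\label{retime}
Let $N\ge1$, $\beta>0$ and $\overline v>0$, and let $S$ satisfy Assumption \ref{A4}. There are constants $h_0>0$ and $C$, and for each $h\le h_0$ an even probability density $\pi_h$ on $\RR^N$ with $\int|u|^2\pi_h(u)\,du\le Ch^2$, with the following property.

Let $v:\RR_+\to\RR^N$ be Borel with $|v|\le\overline v$, and let $Y_t=Y_0+\int_0^tv_s\,ds$. Then there is a stochastic kernel $\varphi$ on $\RR_+$ given $\RR^N$ such that the following holds. Let $\Xi_0-Y_0$ have density $\pi_h$. At each $\tau_k$ draw a label from $\varphi(\Xi_{\tau_k};\cdot)$, and call it $\theta_s$ for $s\in[\tau_k,\tau_{k+1})$. Let $\dot\Xi_s=v_{\theta_s}$. All draws use randomness independent of the clock. Then, for every Borel $\Phi\ge0$,
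\begin{equation}\label{exact}
\EE\int_0^\infty e^{-\beta s}\Phi(\theta_s,\Xi_s-Y_{\theta_s})\,ds=\int_0^\infty e^{-\beta t}\int\Phi(t,u)\pi_h(u)\,du\,dt.
\end{equation}
\end{theorem}

\begin{proof}
For a vector $v$ with $|v|\le\overline v$, define operators on functions of $z\in\RR^N$ by
\begin{align*}
\mathcal A_vf(z)&=\int_0^\infty e^{-\beta hs}f(z-hsv)\,\PP(S>s)\,ds,\\
\mathcal K_vf(z)&=\EE\big[e^{-\beta hS}f(z-hSv)\big].
\end{align*}
If $f$ and $Df$ are bounded and continuous, then
\begin{equation}\label{ftc}
f(z)-e^{-\beta t}f(z-tv)=\int_0^te^{-\beta s}(\beta+v\cdot D)f(z-sv)\,ds.
\end{equation}
Taking $t=hS$ and averaging gives
\begin{equation}\label{AK}
f-\mathcal K_vf=h(\beta+v\cdot D)\mathcal A_vf.
\end{equation}
We first find a single density $\pi_h$ which, for every $v$, equals $\mathcal A_v\pi^v$ for some {\it positive} function $\pi^v$.

\medskip\noindent{\it Step 1: the density.} Let $k(\zeta)=(\sin\zeta/\zeta)^4$, and let $\varpi(x)$ be the probability density on $\RR$ proportional to $k(x-1)+k(x+1)$. It is even and entire. The periodic function $\sin^4(x-1)+\sin^4(x+1)$ has no zero, so $\varpi(x)\ge(1+|x|)^{-4}/C$. On the other hand $|k(\zeta)|\le16e^{4|\mathrm{Im}\,\zeta|}(1+|\zeta|)^{-4}$ on $\CC$. Hence $\varpi$ has a finite second moment, and
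\[
|\varpi(x+\zeta)|\le Ce^{8|\zeta|}\varpi(x)\qquad(x\in\RR,\ \zeta\in\CC).
\]
Put $b=8\sqrt N$ and $\varepsilon=b\overline vh/\eta$, where $\eta>0$ will be fixed below. Define
\[
\pi_h(z)=\varepsilon^{-N}\prod_{i=1}^N\varpi(z_i/\varepsilon).
\]

\medskip\noindent{\it Step 2: positive deconvolution.} Consider the Banach space of entire functions on $\CC^N$, real on $\RR^N$, for which
\[
\|f\|_*=\sup_{z\in\RR^N,\ \zeta\in\CC^N}\frac{e^{-b|\zeta|/\varepsilon}|f(z+\zeta)|}{\pi_h(z)}<\infty.
\]
By Step 1, $\|\pi_h\|_*\le C_N$, a constant depending only on $N$. Translation by $y\in\RR^N$ has norm at most $e^{b|y|/\varepsilon}$. Cauchy's estimate on a circle of radius $\varepsilon/b$ shows that $v\cdot D$ has norm at most $3b\overline v/\varepsilon=3\eta/h$. By (\ref{ftc}), and since $\int_0^\infty\PP(S>s)\,ds=1$, the operator $I-\mathcal A_v$ has norm at most
\[
(\beta h+3\eta)\int_0^\infty se^{\eta s}\,\PP(S>s)\,ds.
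\]
Fix $\eta\le\vartheta/2$ and $h_0$ so small that this is at most $1/(2C_N+1)$ for $h\le h_0$. Then
\[
\pi^v=\sum_{j\ge0}(I-\mathcal A_v)^j\pi_h
\]
converges, is Borel in $(v,z)$, and satisfies $\|\pi^v-\pi_h\|_*\le1/2$. Therefore
\begin{equation}\label{deconv}
\mathcal A_v\pi^v=\pi_h,\qquad \tfrac12\pi_h\le\pi^v\le\tfrac32\pi_h\quad\text{on }\RR^N.
\end{equation}
As $\varepsilon$ is a constant multiple of $h$, the second moment of $\pi_h$ is at most $Ch^2$.

\medskip\noindent{\it Step 3: the balance equation.} Define a finite positive measure on $\RR^N\times\RR_+$ by
\[
\mu(dz,dt)=h^{-1}e^{-\beta t}\,\pi^{v_t}(z-Y_t)\,dz\,dt,
\]
and disintegrate it as $\mu=\widetilde\mu\otimes\varphi$. The discounted transition kernel from one tick to the next is $G(z,t;B)=\EE[e^{-\beta hS}I_B(z+hSv_t)]$. By (\ref{AK}) and (\ref{deconv}), the measure $\widetilde\mu-\int G\,d\mu$ has density
\begin{align*}
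\frac1h\int_0^\infty e^{-\beta t}(\pi^{v_t}-\mathcal K_{v_t}\pi^{v_t})(z-Y_t)\,dt
&=\int_0^\infty e^{-\beta t}(\beta+v_t\cdot D)\pi_h(z-Y_t)\,dt\\
&=-\int_0^\infty\frac{d}{dt}\big[e^{-\beta t}\pi_h(z-Y_t)\big]\,dt\\
&=\pi_h(z-Y_0).
\end{align*}
Thus $\widetilde\mu=\nu+\widetilde\mu G_\varphi$, where $\nu$ is the law of $\Xi_0$ and $G_\varphi$ is the average of $G$ under $\varphi$. The kernel $G_\varphi$ has total mass $\EE e^{-\beta hS}<1$, so $\widetilde\mu=\sum_{k\ge0}\nu G_\varphi^k$. In other words,
\[
\mu=\sum_{k\ge0}\EE\big[e^{-\beta\tau_k}\delta_{(\Xi_{\tau_k},\theta_{\tau_k})}\big].
\]

Finally, split the left-hand side of (\ref{exact}) over the intervals $[\tau_k,\tau_{k+1})$. It equals
\[
\int\mu(dz,dt)\;h\int_0^\infty e^{-\beta hs}\,\Phi(t,z+hsv_t-Y_t)\,\PP(S>s)\,ds
=\int_0^\infty e^{-\beta t}\int\Phi(t,u)\,\mathcal A_{v_t}\pi^{v_t}(u)\,du\,dt.
\]
By (\ref{deconv}), this is the right-hand side of (\ref{exact}).
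\end{proof}

\end{document}
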